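\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\TT}{\mathrm{TT}}
\newcommand{\TR}{\mathrm{TR}}
\newcommand{\VCd}{\mathrm{VC}_{\mathrm{disc}}}
\newcommand{\VCp}{\mathrm{VC}_{\mathrm{pix}}}
\newcommand{\VCa}{\mathrm{VC}_{\mathrm{all}}}
\newcommand{\Pdim}{\mathrm{Pdim}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\title{Why Tensor Trains Memorize More Than Their Parameter Count:\\ The VC Dimension of Matrix Product State Classifiers}
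\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A low-rank matrix can memorize a number of labels proportional to its degrees of freedom. We determine what replaces this rule for tensor trains, also called matrix product states. Cirac, Garre-Rubio and P\'erez-Garc\'ia asked for the VC dimension of these classifiers. For $p$ sites, local dimension $d$ and rank $r$, Khavari and Rabusseau proved the upper bound $O(pdr^2\log p)$ and left open whether the logarithm is needed. We show that it is. First, the VC dimension is $(1+o(1))\,p(d-1)r^2\log_2p$ on real-valued inputs, and for $r\ge2$ the same formula with $r^2-1$ in place of $r^2$ holds on discrete inputs. Second, we find the VC dimension up to absolute constants for all $p,d,r\ge2$, including exponentially large ranks. Third, random labels have a sharp threshold at $\log_2p$ samples per degree of freedom on random pixels, and at half that value on Gaussian features. We also obtain tight orders for CP, Tucker, tensor ring and PEPS models over stated ranges of the rank.
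\end{abstract}

\section{Introduction}

Low-rank structure is a standard way to make a very large linear map trainable. LoRA \cite{hu} writes a weight update as a product of two thin matrices. Tensor trains \cite{oseledets} use a product of many small cores. They serve as adapters for pretrained models \cite{loretta} and, under the name matrix product states (MPS), as classifiers on exponentially large feature spaces \cite{ss}.

Such a constraint also limits how much label noise a model can fit. Steele \cite{steele} analyzes this effect for LoRA by counting degrees of freedom. The $d\times k$ matrices of rank at most $r$ form a variety of dimension $r(d+k-r)$, and every memorized output imposes a constraint on that variety. For binary labels and linear classifiers on matrices, this count gives the right capacity up to a constant \cite{kr}. A long tensor train with $p$ sites, local dimension $d$ and rank $r$ has about
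\[
D=p(d-1)r^2
\]
degrees of freedom, so one might expect its capacity to be of order $D$.

\textbf{The missing logarithm.} Cirac, Garre-Rubio and P\'erez-Garc\'ia \cite[Question~13]{cirac} asked for the VC dimension of MPS classifiers as a function of the rank. Khavari and Rabusseau \cite{kr} proved the upper bound $O(pdr^2\log p)$. Their lower bounds are $\Omega(dr^2)$ in general and $\Omega(pdr^2)$ when $r=d$. None of their lower bounds exceeds the number of parameters, so the logarithm could have been an artifact of the proof. We close this gap and find the leading constant.

\textbf{Our contributions.} We use the degrees-of-freedom count in both directions. Applied to the whole train it limits memorization. Applied to short pieces of the train it produces memorization.
\begin{enumerate}
\item \textbf{Capacity upper bound (Theorem~\ref{thm:upper}).} The capacity per parameter of a tensor network is controlled by the entropy of its core sizes, with leading constant one.
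\item \textbf{Sharp VC dimension (Theorem~\ref{thm:sharp}).} Tensor trains and rings have VC dimension $(1+o(1))D\log_2p$. On discrete inputs, for $r\ge2$, this is multiplied by $1-r^{-2}$.
\item \textbf{Capacity at every rank (Theorem~\ref{thm:all}).} We give matching upper and lower bounds for tensor trains for all $p,d,r\ge2$.
\item \textbf{Noise thresholds (Theorem~\ref{thm:noise}).} Random labels can be fitted up to $D\log_2p$ samples on random pixels, and up to $\frac12D\log_2p$ samples on Gaussian features.
\end{enumerate}

\textbf{Key finding.} Each degree of freedom of a tensor train stores $\log_2p$ labels. Two low-rank models with the same parameter count can therefore differ by an unbounded factor in the amount of noise they can memorize.

\section{Related Work}

\textbf{Capacity of low-rank models.} Upper bounds for matrices \cite{srebro} and tensor networks \cite{kr} count sign patterns with Warren's theorem \cite{warren}. The closest work is \cite{kr}, which bounds the pseudo-dimension of a network with $N$ parameters and $K$ cores by $2N\log(12K)$. It obtains lower bounds by using some sites to address the entries of a core, a device we reuse. Its upper bound is the one used in recent learning guarantees for shallow quantum circuits \cite{dong} and tensor-train surrogates \cite{nair}.

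\textbf{Capacity beyond the parameter count.} Threshold networks can have superlinear VC dimension \cite{maass}, and $k$-fold unions can gain a factor $\log k$ \cite{ea}. The nearest precedent is the tree parity machine, a product of $k$ perceptrons on disjoint inputs, which is a rank-one tensor classifier. Mitchison and Durbin \cite{md} bounded its capacity by about $\log_2k$ per weight, and statistical mechanics calculations indicate that this is attained \cite{bhk,opper}. The logarithm at rank one is thus anticipated by that literature. We prove the parity statement we need by the second moment method, followed by a squaring argument familiar from covering codes \cite{covering}.

\textbf{Geometry of tensor formats.} The dimension of the tensor train manifold is computed in \cite{hrs}. Upper bounds on covering numbers appear in \cite{rss,zk}. Our sharper net quantizes the TT-SVD algorithm \cite{oseledets}. Our packing by orthogonal matrices is related in spirit to Pisier's separated families of quantum expanders \cite{pisier}, but it uses no spectral gap.

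\section{Theoretical Framework}

\subsection{Problem Setup}

A \emph{model} is a set $\W\subseteq(\R^d)^{\otimes p}$, where $p,d\ge2$. The tensor train model $\TT_r$ and the tensor ring model $\TR_r$ consist of the tensors
\[
W_{i_1\dots i_p}=u^\top A_1(i_1)\cdots A_p(i_p)\,v
\qquad\text{and}\qquad
W_{i_1\dots i_p}=\tr\bigl(A_1(i_1)\cdots A_p(i_p)\bigr),
\]
respectively, with $A_t(i)\in\R^{r\times r}$ and $u,v\in\R^r$. We have $\TT_r\subseteq\TR_r$. A tensor lies in $\TT_r$ exactly when each unfolding, with rows $(i_1,\dots,i_t)$ and columns $(i_{t+1},\dots,i_p)$, has rank at most $r$ \cite{oseledets}. Logarithms are in base two. Throughout,
\[
a=\lceil\log_dr\rceil
\]
is the number of sites needed to spell an index in $[r]$.

We consider three classes of inputs.
\begin{itemize}
\item \textbf{Discrete:} the tensors $e_{i_1}\otimes\dots\otimes e_{i_p}$, so that the classifier is the sign of an entry.
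\item \textbf{Pixel:} $\Phi(x)=\phi(x_1)\otimes\dots\otimes\phi(x_p)$ for $x\in(0,1)^p$, where $\phi(x)=(1,x,\dots,x^{d-1})$. Up to positive scalings, this is the feature map of Stoudenmire and Schwab \cite{ss} at the gray level $z$ with $x=\tan(\pi z/2)$.
\item \textbf{Arbitrary:} all of $(\R^d)^{\otimes p}$.
\end{itemize}

\begin{definition}[Memorization]
A model \emph{memorizes} samples $(X_i,y_i)_{i\le m}$, with $y_i\in\{\pm1\}$, if some $W\in\W$ satisfies $y_i\ip W{X_i}>0$ for all $i$. We write $\VCd$, $\VCp$ and $\VCa$ for the largest number of inputs of each class on which every labeling is memorized. The pseudo-dimension $\Pdim$ is the largest $m$ for which some inputs $X_i$ and reals $b_i$ yield all $2^m$ \emph{patterns} $(\mathbf 1\{\ip W{X_i}>b_i\})_{i\le m}$.
\end{definition}

The standard tensor formats are invariant under a change of basis at each site, and any $d$ distinct vectors $\phi(x)$ form a basis. For these formats, therefore,
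\begin{equation}\label{eq:chain}
\VCd\le\VCp\le\VCa\le\Pdim .
\end{equation}

\begin{remark}[Scope of the Results]
Our classifiers are linear in $W$. The results concern the existence of a memorizing tensor and say nothing about whether training finds it.
\end{remark}

\subsection{Theorem 1: Capacity Upper Bound}

We start with a count that is sensitive to the sizes of the cores.

\begin{theorem}[Capacity Upper Bound]\label{thm:upper}
Let $\W$ lie in the closure of the image of a map $\Psi$ on $\R^{n_1}\times\dots\times\R^{n_K}$ that is affine in each of its $K$ groups of variables. Put
\[
N=\sum_vn_v,\qquad H=\sum_v\frac{n_v}N\log\frac N{n_v}\le\log K .
\]
On $m\ge N$ inputs, with any reals $b_i$, the model has at most $2(8em/N)^N2^{NH}$ patterns. Consequently
\[
\Pdim\le N\bigl(H+\log(H+6)+7\bigr).
\]
\end{theorem}

\begin{proof}[Proof Sketch]
Replace each variable in group $v$ by a Chebyshev polynomial of degree $n_v$. The total degree becomes $N$, while each pattern is now realized in at least $\prod_vn_v^{n_v}$ separate regions. Divide Warren's bound by this multiplicity. Appendix~\ref{app:upper} has the full proof.
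\end{proof}

\textbf{Interpretation.} The bound is a real analogue of the multihomogeneous B\'ezout number. A matrix factorization has $H\le1$, which recovers capacity proportional to the parameter count. A train of $p$ equal cores has $H=\log p$.

\subsection{Theorem 2: Sharp VC Dimension}

Once redundant parameters are removed, Theorem~\ref{thm:upper} is asymptotically exact.

\begin{theorem}[Sharp VC Dimension]\label{thm:sharp}
Let $p\to\infty$, and let $d\ge2$ and $r\ge1$ depend on $p$ in any way such that $a\le p^{o(1)}$. For both $\TT_r$ and $\TR_r$, each of $\VCp$, $\VCa$ and $\Pdim$ equals
\[
(1+o(1))\,p(d-1)r^2\log p .
\]
If $r\ge2$, then for both models
\[
\VCd=(1+o(1))\,p(d-1)(r^2-1)\log p .
\]
\end{theorem}

\begin{proof}[Proof Sketch]
Cut the train into $k=p^{1-o(1)}$ blocks, each long enough that the cuts destroy few degrees of freedom. A block of dimension $n+1$ can move $n$ points of its decision boundary independently, so it simulates $n$ threshold functions. Signs multiply across blocks, and a product of $k$ thresholds has VC dimension $(1+o(1))k\log k$. Appendix~\ref{app:sharp} has the full proof.
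\end{proof}

\textbf{Implications.} The classifier of \cite{ss} has $d=2$, so its VC dimension is $(1+o(1))pr^2\log p$. The hypothesis on $a$ admits every polynomial or quasi-polynomial rank. The loss on discrete inputs occurs because multiplying one matrix $A_t(i)$ by a positive number changes the sign of no entry.

\subsection{Theorem 3: Capacity at Every Rank}

When $r$ is exponential in $p$, only a bounded number of long blocks fit in the train. A different argument shows that the logarithm survives.

\begin{theorem}[Capacity at Every Rank]\label{thm:all}
Let $p,d,r\ge2$ and $q=p-2a$. For $\TT_r$, all four quantities in \eqref{eq:chain} are
\[
\begin{cases}
\Theta\bigl(q\,d\,r^2\log(q+1)\bigr)&\text{if }q\ge1,\\
\Theta\bigl(r\,d^{p/2}\bigr)&\text{if }q=0,\\
d^p&\text{if }q<0,
\end{cases}
\]
with absolute implied constants.
\end{theorem}

\begin{proof}[Proof Sketch]
Fill the $q$ middle sites with random orthogonal matrices. If two such trains have almost the same signs, a variance identity bounds the sum of their squared discrepancies over the sites. A typical site must then match to accuracy $q^{-1/2}$, and the overall probability is $q^{-\Omega(qdr^2)}$. This gives a large packing, hence a large VC dimension. Appendix~\ref{app:all} has the full proof.
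\end{proof}

\subsection{Theorem 4: Noise Thresholds}

VC dimension refers to the most favorable inputs. Our last theorem treats typical inputs with labels that are pure noise.

\begin{theorem}[Noise Thresholds]\label{thm:noise}
Fix $d\ge2$, $r\ge1$ and $\varepsilon\in(0,1)$, and let $p\to\infty$. Draw $m$ independent inputs with independent uniform labels. Set
\[
m^*=\begin{cases}
D\log p&\text{for inputs $\Phi(x)$ with $x$ uniform on $(0,1)^p$},\\
\frac12D\log p&\text{for standard Gaussian inputs in $(\R^d)^{\otimes p}$}.
\end{cases}
\]
The probability that $\TT_r$ memorizes the samples tends to one if $m\le(1-\varepsilon)m^*$, and to zero if $m\ge(1+\varepsilon)m^*$.
\end{theorem}

\begin{proof}[Proof Sketch]
Moving one block by $\delta$ lowers the correlation of the outputs by order $\delta$ on random pixels. It lowers the inner product of the normalized tensors only by order $\delta^2$. Over $k$ blocks, the usable precision per parameter is thus $1/k$ in the first case and $1/\sqrt k$ in the second. Second moments give the lower bounds. Pattern counting and a net give the upper bounds. Appendix~\ref{app:noise} has the full proof.
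\end{proof}

\section{Beyond Tensor Trains}

\subsection{Other Formats}

The block argument needs only a lower bound on the dimension of a block, so it transfers to other formats. A CP tensor is a sum of $r$ rank-one tensors. A Tucker tensor is a core in $(\R^r)^{\otimes p}$ multiplied by a $d\times r$ matrix at each site. A PEPS has one core at each vertex of a square grid, with an index in $[r]$ summed along each edge.

\begin{proposition}[Capacity of Other Formats]\label{prop:formats}
In each row of Table~\ref{tab:formats}, the quantities $\VCp$, $\VCa$ and $\Pdim$ have the order in the last column, with absolute constants. For CP with $p\to\infty$ and $a=o(p)$, they equal $(1+o(1))\,p(d-1)r\log p$.
\end{proposition}

\begin{table}[h]
\centering
\caption{Capacity of other tensor formats. The proof is in Appendix~\ref{app:formats}.}
\label{tab:formats}
\begin{tabular}{@{}llll@{}}
\toprule
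\textbf{Format}&\textbf{Range}&\textbf{Upper bound of \cite{kr}}&\textbf{True order}\\
\midrule
CP&$a\le p/2$&$O(pdr\log p)$&$\Theta(pdr\log p)$\\
Tucker&$r\le d$&$O((r^p+pdr)\log p)$&$\Theta(r^p+pdr\log p)$\\
Tensor ring&$r\ge2$, $a\le p/3$&$O(pdr^2\log p)$&$\Theta(pdr^2\log p)$\\
PEPS&$r\le d$, $p=L^2\ge9$&$O(pdr^4\log p)$&$\Theta(pdr^4\log p)$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Observations.} The lower bounds of \cite{kr} for CP and Tucker are $rd$ and $r^p$. In the Tucker format the logarithm applies to the factor matrices but not to the core, so there both earlier bounds improve.

\subsection{Consequences for Learning with Noisy Labels}

A class of VC dimension $v$ can be learned agnostically, to excess error $\varepsilon$ with confidence $1-\delta$, from $\Theta((v+\log(1/\delta))/\varepsilon^2)$ samples and no fewer \cite[Theorem~6.8]{ssbd}. If zero outputs are assigned the label $-1$, the usual VC dimension lies between ours and $\Pdim$. For $r\ge2$ and $a\le p/3$, Theorem~\ref{thm:all} therefore gives the sample complexity of MPS classifiers as
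\[
\Theta\!\left(\frac{pdr^2\log p+\log(1/\delta)}{\varepsilon^2}\right)
\]
on each of the three input classes. No learning algorithm avoids the factor $\log p$ in the distribution-free setting.

\subsection{Limitations}

\textbf{Constants.} The error terms in Theorems~\ref{thm:sharp} and~\ref{thm:noise} decay slowly. The constant in the lower bound of Theorem~\ref{thm:all} is very small, and we have not optimized it.

\textbf{Parameter ranges.} Only for tensor trains do we cover every rank. We do not determine the leading constant for PEPS, or the dependence of its capacity on $r$ when $r\gg d$.

\section{Conclusion}

We determined the VC dimension of MPS classifiers, asymptotically for long trains and up to absolute constants at every rank. Counting degrees of freedom remains the right starting point beyond matrices, but the count must be multiplied by $\log_2p$. The same logarithm governs the memorization of random labels, with a constant that depends on the input distribution.

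\textbf{Future directions.} Natural next questions are whether an efficient algorithm can reach these thresholds, what the leading constant is at exponential rank, and how the capacity changes for tensor adapters inside a nonlinear network.

\section*{Impact Statement}

This work is theoretical. It shows that parameter counts can understate the capacity of tensorized models to memorize, which is relevant when such counts are used to argue for robustness or privacy.

\appendix
\section{Extended Proofs}

We use the following published results.
\begin{itemize}
\item \textbf{Warren \cite{warren}.} Given $m\ge N$ real polynomials of degree at most $\Delta$ in $N$ variables, the set where none vanishes has at most $2(4e\Delta m/N)^N$ connected components.
\item \textbf{Haussler \cite{haussler}.} If a family of sign vectors has VC dimension $v$, and any two members differ in at least a fraction $\eta$ of the coordinates, then it has at most $e(v+1)(2e/\eta)^v$ members.
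\item \textbf{Dudley, Chevet and Gaussian concentration \cite[Chapters 5 and 8]{vershynin}.} Let $T$ be a subset of a Euclidean unit ball with covering numbers $\mathcal N(T,\delta)$, and let $G$ be a standard Gaussian matrix with $m$ rows. With probability at least $1-e^{-m/2}$,
\begin{equation}\label{eq:chevet}
\sup_{Z\in T}\|GZ\|\le C\Bigl(\sqrt m+\int_0^2\sqrt{\log\mathcal N(T,\delta)}\,d\delta\Bigr),
\end{equation}
where $C$ is an absolute constant.
\end{itemize}

\subsection{Complete Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}
\textbf{Step 1: Removing ties.} Choose one witness $W$ for each pattern. Increase all $b_i$ slightly, so that every witness keeps its pattern and has $\ip W{X_i}\ne b_i$ for all $i$. Then replace each witness by a nearby point $\Psi(u)$ with the same strict signs. Let $R$ exceed the absolute values of all coordinates of these finitely many $u$.

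\textbf{Step 2: Replicating the patterns.} Let $T_n$ be the Chebyshev polynomial of degree $n$. For every variable $u_j$ in group $v$, substitute $u_j=R\,T_{n_v}(z_j)$. The $m$ functions $\ip{\Psi(u)}{X_i}-b_i$ become polynomials in $z$ of degree at most $\sum_vn_v=N$. Add the $N$ polynomials $T_{n_v}'(z_j)$ to this list.

Each value in $(-1,1)$ has $n$ preimages under $T_n$. They are not zeros of $T_n'$, and any two are separated by a zero of $T_n'$. So each witness has $\prod_vn_v^{n_v}=N^N2^{-NH}$ preimages, lying in distinct components of the set where no listed polynomial vanishes. Preimages of different witnesses also lie in distinct components, since their signs differ. There are $m+N\le2m$ polynomials, so by Warren's theorem there are at most $2(8em)^N$ components. Dividing gives the bound on the number of patterns.

\textbf{Step 3: Pseudo-dimension.} Suppose that all $2^m$ patterns occur and $\mu=m/N\ge1$. Taking logarithms gives $\mu\le H+\log\mu+6$. Since $\log\mu\le\mu/2$ for $\mu\ge4$, we get $\mu\le2H+12$. Substituting back gives $\mu\le H+\log(H+6)+7$.
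\end{proof}

\subsection{From Degrees of Freedom to Memorized Labels}\label{app:tools}

\begin{lemma}[Second Moment]\label{lem:second}
Fix a law on $[0,1]$ with mean $\gamma<1$ whose $s$-th moment is at most $Cs^{-\nu}$ for all $s\ge1$, where $\nu>0$. For each $k$, let $h_\theta$ be a $\pm1$-valued classifier with a random parameter $\theta$, and fix an input distribution. For independent $\theta,\theta'$ put $\rho=\E_X[h_\theta(X)h_{\theta'}(X)]$. Suppose that $0\le\rho\le\rho_1\cdots\rho_k$, where the $\rho_j$ are independent with the fixed law.

If $\varepsilon>0$ is fixed and $m\le(1-\varepsilon)\nu k\log k$, then with probability tending to one as $k\to\infty$, some $h_\theta$ fits $m$ independent inputs with independent uniform labels.
\end{lemma}

\begin{proof}
Given the samples, let $Z$ be the probability over $\theta$ that $h_\theta$ fits them. Then $\E Z=2^{-m}$ and $\E Z^2=4^{-m}\E(1+\rho)^m$. By Cauchy--Schwarz, $\Prob(Z>0)\ge1/\E(1+\rho)^m$. Expand the power and split the sum at $s_0=k/\log^2k$:
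\[
\E(1+\rho)^m-1\le\sum_{s=1}^m\binom ms(\E\rho_1^s)^k\le(m+1)^{s_0}\gamma^k+2^m(Cs_0^{-\nu})^k .
\]
The first term is $2^{o(k)}\gamma^k$. The logarithm of the second is at most $-\varepsilon\nu k\log k+O(k\log\log k)$. Both terms tend to zero.
\end{proof}

\begin{lemma}[Products of Thresholds]\label{lem:parity}
Let $\kappa(k)$ be the largest number of points $\tau\in\R^k$ on which the functions $\prod_{j\le k}\sign(\tau_j-\theta_j)$, $\theta\in\R^k$, realize every labeling in $\{\pm1\}$. Then $\kappa(k)=(1+o(1))k\log k$. Moreover $\kappa(k)\ge ck\log(k+1)$ for all $k\ge1$, with an absolute $c>0$.
\end{lemma}

\begin{proof}
There are at most $(m+1)^k$ labelings on $m$ points, which gives the upper bound.

For the lower bound, first use $k'=k-\lceil3\log k\rceil$ coordinates. Draw $\tau_j$ uniformly from $(-1,1)$ and $\theta_j$ uniformly from $(-\frac12,\frac12)$. Then $\rho=\prod_j\rho_j$ with $\rho_j=1-|\theta_j-\theta_j'|$, and $\E\rho_j^s=2/(s+2)$. By Lemma~\ref{lem:second} with $\nu=1$, for large $k$ there are $m=\lfloor(1-\varepsilon)k'\log k'\rfloor$ points whose set $S$ of realized labelings contains at least half of $\{\pm1\}^m$.

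Given $z\in\{\pm1\}^m$, append the coordinate $z_i$ to point $i$. The thresholds $-2$ and $0$ in the new coordinate realize $S\cup zS$, where the product is coordinatewise. If $S$ misses a fraction $\omega$ of the labelings, then $S\cup zS$ misses a fraction $\omega^2$ on average over $z$. Choose $z$ that does at least this well. After $\lceil3\log k\rceil$ such steps the missing fraction is at most $2^{-k^3}<2^{-m}$, so it is zero.

The last claim follows from the asymptotic formula and $\kappa(k)\ge1$.
\end{proof}

\begin{definition}[Carrying Thresholds]
A set $\B$ of tensors on $\ell\ge1$ sites \emph{carries $n$ thresholds at resolution $M$}, on a given input class, if there are inputs $X(s,\tau)$ for $s\in[n]$, $\tau\in[M]$, and tensors $B(\theta)\in\B$ for $\theta\in\{\frac12,\frac32,\dots,M+\frac12\}^n$, such that
\[
\sign\ip{B(\theta)}{X(s,\tau)}=\sign(\tau-\theta_s).
\]
\end{definition}

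\begin{lemma}[Products of Blocks]\label{lem:product}
Suppose that $\B$ carries $n$ thresholds at resolution $\kappa(k)$, and that $\W$ contains $B_1\otimes\dots\otimes B_k\otimes e_1^{\otimes(p-k\ell)}$ for all $B_j\in\B$. Then $\W$ has VC dimension at least $n\kappa(k)$ on the same input class.
\end{lemma}

\begin{proof}
Take $\kappa(k)$ points $\tau^i$ as in Lemma~\ref{lem:parity}. Only the order within each coordinate matters, so we may take their coordinates in $[\kappa(k)]$ and the thresholds in $\{\frac12,\dots,\kappa(k)+\frac12\}$. For each pair $(s,i)$, use the input $X(s,\tau^i_1)\otimes\dots\otimes X(s,\tau^i_k)$, padded with $e_1$ or with $\phi(\frac12)$ according to the input class. The choice $B_j=B(\theta^j)$ gives this input the label $\prod_j\sign(\tau^i_j-\theta^j_s)$. Different values of $s$ involve disjoint sets of thresholds, so all labelings occur.
\end{proof}

The next lemma turns a dimension count into thresholds. Write $f_W(x)=\ip W{\Phi(x)}$. The map $W\mapsto f_W$ identifies tensors with polynomials of degree at most $d-1$ in each variable. The \emph{dimension} of the image of a polynomial map is the largest rank of the differential of that map.

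\begin{lemma}[One Threshold per Degree of Freedom]\label{lem:dof}
Let $\B\subseteq(\R^d)^{\otimes\ell}$ be the image of a polynomial map $\Psi$. Suppose that $\B$ contains all rank-one tensors and has dimension at least $n+1$. Then there are $\delta>0$, a smooth map $B:[-\delta,\delta]^n\to\B$, points $x^1,\dots,x^n$ and unit vectors $w^1,\dots,w^n$ such that, for all $s$, $\theta$ and $|\tau|\le\delta$, the point $x^s+\tau w^s$ lies in $(0,1)^\ell$ and
\begin{equation}\label{eq:roots}
f_{B(\theta)}(x^s+\theta_sw^s)=0,\qquad\partial_\tau f_{B(\theta)}(x^s+\tau w^s)>0 .
\end{equation}
In particular, $\B$ carries $n$ thresholds on pixel inputs at every resolution.
\end{lemma}

\begin{proof}
\textbf{Step 1: A tensor determined by its zeros.} A zero of $f_W$ is \emph{simple} if the gradient there is nonzero. Call $W$ \emph{pinned} if $f_W$ has $d^\ell-1$ simple zeros in $(0,1)^\ell$ whose feature vectors $\Phi(x)$ are linearly independent. Simple zeros persist under small perturbations, so the pinned tensors form an open set.

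Consider the rank-one tensor $W_0$ with
\[
f_{W_0}(x)=\prod_{j=1}^\ell\prod_{i=1}^{d-1}(x_j-i/d).
\]
Its simple zeros in $(0,1)^\ell$ include a nonempty relatively open part of each hyperplane $x_j=i/d$. If $f_W$ vanishes at all of them, then $f_W$ is divisible by $f_{W_0}$. By the degree constraint, $W$ is then a scalar multiple of $W_0$. The feature vectors of these zeros therefore span $W_0^\perp$, so $W_0$ is pinned.

\textbf{Step 2: Counting degrees of freedom.} The differential of $\Psi$ has its largest rank on a dense set. Perturbing a preimage of $W_0$, we find $u_*$ such that $\Psi(u_*)$ is pinned and the differential at $u_*$ has rank at least $n+1$. Evaluation at the $d^\ell-1$ independent zeros of $f_{\Psi(u_*)}$ is a linear map on tensors with a one-dimensional kernel. Its composition with the differential has rank at least $n$. Hence we can select $n$ of these zeros, $x^1,\dots,x^n$, such that $u\mapsto(f_{\Psi(u)}(x^s))_{s\le n}$ has a surjective differential at $u_*$.

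\textbf{Step 3: Moving the zeros.} Let $w^s$ be the unit gradient of $f_{\Psi(u_*)}$ at $x^s$. By the implicit function theorem, the $n$ equations $f_{\Psi(u)}(x^s+\theta_sw^s)=0$ have a smooth solution $u(\theta)$ near $\theta=0$ with $u(0)=u_*$. Put $B(\theta)=\Psi(u(\theta))$. The inequality in \eqref{eq:roots} holds for small $\delta$ by continuity. It follows that $f_{B(\theta)}(x^s+\tau w^s)$ has the sign of $\tau-\theta_s$. Mapping $[0,M+1]$ affinely onto $[-\delta,\delta]$ gives any resolution $M$.
\end{proof}

Finally, we record the addressing device. Choose distinct words $c(\alpha)\in[d]^a$ for $\alpha\in[r]$. Let $S_j(i)$ be the diagonal matrix whose entry $\alpha$ is $\mathbf 1\{c(\alpha)_j=i\}$. Along the word $c(\alpha)$, the product of these matrices is $e_\alpha e_\alpha^\top$. Place them at both ends of a train, with all-ones boundary vectors. For arbitrary matrices $A_t(i)$, this gives a tensor in $\TT_r$ on $2a+q$ sites with
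\begin{equation}\label{eq:address}
W_{c(\alpha),\,i_1\dots i_q,\,c(\beta)}=\bigl(A_1(i_1)\cdots A_q(i_q)\bigr)_{\alpha\beta}.
\end{equation}

\begin{lemma}[Dimension of a Block]\label{lem:dim}
On $\ell>2a$ sites, $\TT_r$ has dimension at least $(\ell-2a)(d-1)r^2+r^2$.
\end{lemma}

\begin{proof}
Use \eqref{eq:address} with $q=\ell-2a$, and fix $A_t(1)=I$ for $t\ge2$. This leaves $q(d-1)r^2+r^2$ parameters. The entries of $W$ include those of every $A_1(i)$, and those of $A_1(1)A_t(i)$ for $t\ge2$. Where $A_1(1)$ is invertible, the parameterization thus has a smooth left inverse, so its differential is injective.
\end{proof}

\subsection{Complete Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\begin{proof}
It suffices to prove the upper bounds for $\TR_r$ and the lower bounds for $\TT_r$.

\textbf{Step 1: Upper bound on arbitrary inputs.} Rings in which every $A_t(1)$ is invertible are dense in $\TR_r$. For such a ring put $G_t=A_1(1)\cdots A_t(1)$ for $0<t<p$, and $G_0=G_p=I$. Replacing $A_t(i)$ by $G_{t-1}A_t(i)G_t^{-1}$ preserves the tensor and makes $A_t(1)=I$ for $t<p$. This leaves $N=D+r^2$ parameters in $p$ groups. Theorem~\ref{thm:upper} gives $\Pdim\le(1+o(1))D\log p$.

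\textbf{Step 2: Upper bound on discrete inputs.} Memorization is an open condition. We may therefore normalize as in Step 1 and also assume that $A_t(i)_{11}\ne0$ for $t<p$, $i\ge2$. Dividing each of these matrices by $|A_t(i)_{11}|$ preserves the sign of every entry of $W$. Once the signs $A_t(i)_{11}=\pm1$ are fixed, there remain
\[
N=(p-1)(d-1)(r^2-1)+dr^2=(1+O(1/p))\,p(d-1)(r^2-1)
\]
parameters in $p$ groups. There are at most $2^N$ choices of these signs. If $m\ge N$ inputs are shattered, Theorem~\ref{thm:upper} gives $2^m\le2^{N+1}(8emp/N)^N$. Hence $m\le(1+o(1))N\log p$.

\textbf{Step 3: Lower bound on pixel inputs.} Set
\[
g=\lceil2\log p\rceil,\qquad q=\lceil(a+g)\log p\rceil,\qquad\ell=q+2a+2g,\qquad k=\lfloor p/\ell\rfloor .
\]
Then $\ell=p^{o(1)}$ and $q/\ell\to1$, so $q\,\kappa(k)=(1+o(1))p\log p$. A tensor product of trains of rank at most $r$ is again a train of rank at most $r$. By Lemmas~\ref{lem:dof} and~\ref{lem:dim}, a block of $\ell$ sites carries $q(d-1)r^2$ thresholds at every resolution. Lemma~\ref{lem:product} gives $\VCp\ge(1-o(1))D\log p$. With Step 1 and \eqref{eq:chain}, this proves the first claim.

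\textbf{Step 4: Lower bound on discrete inputs.} Let $J=\sum_{\alpha\ge2}e_\alpha e_1^\top$, so that $J^2=0$. Consider $g$ sites, indexed by $j=0,\dots,g-1$, where site $j$ applies $I-2^jJ$ on the letter $2$ and $I$ on all other letters. By choice of the input, their product can be $I-\tau J$ for any integer $0\le\tau<2^g$.

Build a block from $a$ addressing sites, these $g$ sites, $q$ sites with $A_t(1)=I$, the transposes of the $g$ sites, and $a$ addressing sites. Let $A=A_t(i)$ be any of the $q(d-1)$ middle matrices with $i\ge2$. Feeding the letter $1$ to the other middle sites shows that
\[
e_\alpha^\top(I-\tau J)\,A\,(I-\tau'J^\top)\,e_\beta
\]
is an entry of the block, for all $\alpha,\beta\in[r]$ and integers $0\le\tau,\tau'<2^g$. Given positive numbers $\theta_{\alpha\beta}$ for $(\alpha,\beta)\ne(1,1)$, set
\[
A_{11}=-1,\qquad A_{\alpha1}=-\theta_{\alpha1}\quad(\alpha\ge2),\qquad A_{\alpha\beta}=\theta_{\alpha\beta}A_{\alpha1}\quad(\beta\ge2).
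\]
For $\alpha\ge2$, $\beta=1$ and $\tau'=0$, the entry is $\tau-\theta_{\alpha1}$. For $\beta\ge2$ and $\tau=0$, it is $|A_{\alpha1}|(\tau'-\theta_{\alpha\beta})$. The middle matrices can be chosen independently. So the block carries $q(d-1)(r^2-1)$ thresholds at resolution $2^g-1$, which is at least $\kappa(k)$ for large $p$. Lemma~\ref{lem:product} completes the proof.
\end{proof}

\subsection{Complete Proof of Theorem~\ref{thm:all}}\label{app:all}

Put $b=2^{-12}$. We first need an anticoncentration estimate.

\begin{lemma}\label{lem:haar}
Let $r\ge2$ and $q\ge8/b^2$. Let $Q,Y\in\R^{r\times r}$ satisfy $\|Q\|_{\mathrm{op}}\le1$ and $\|Q\|_F^2\ge b^2r$. If $U$ is Haar distributed on the orthogonal group $O(r)$, then
\[
\E\exp\bigl(-qr\|QU-Y\|_F^2\bigr)\le\Bigl(\frac8{b^2q}\Bigr)^{b^2r^2/8}.
\]
\end{lemma}

\begin{proof}
Let $u$ be uniform on the unit sphere of an $n$-dimensional subspace, $n\ge2$, and let $z$ be any vector. For $\epsilon<\frac12$, the event $\|u-z\|\le\epsilon$ confines $u$ to a cap of angular radius $\psi<\pi/2$ with $\sin\psi\le2\epsilon$. Such a cap has measure at most $\sin^{n-1}\psi$. Thus $\Prob(\|u-z\|\le\epsilon)\le(2\epsilon)^{n-1}$ for all $\epsilon>0$. Integrating gives
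\begin{equation}\label{eq:laplace}
\E e^{-\lambda\|u-z\|^2}\le\int_0^\infty e^{-y}(4y/\lambda)^{(n-1)/2}\,dy\le(4n/\lambda)^{(n-1)/2}.
\end{equation}

By the singular value decomposition and invariance of Haar measure, we may take $Q$ diagonal with nonnegative decreasing entries. The two norm conditions imply that at least $h=\lceil b^2r/2\rceil$ of these entries are at least $b/\sqrt2$. Note that $h\le r/2$. If $u_j$ are the rows of $U$, then
\[
\|QU-Y\|_F^2\ge\frac{b^2}2\sum_{j\le h}\|u_j-z_j\|^2
\]
for some fixed vectors $z_j$. Given the earlier rows, $u_j$ is uniform on the unit sphere of a subspace of dimension $n=r-j+1$, and $n-1\ge r/2$. By \eqref{eq:laplace} with $\lambda=b^2qr/2$, each of the $h$ rows contributes a factor of at most $(8/(b^2q))^{r/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
\textbf{Step 1: Short trains.} Recall that $d^{a-1}<r\le d^a$. If $q<0$, every unfolding has a side of length at most $d^{a-1}$. So $\TT_r$ is the whole space, and all four quantities equal $d^p$. If $q=0$, only the middle unfolding is constrained. Then $\TT_r$ is the set of $d^a\times d^a$ matrices of rank at most $r$. The entries of $r$ rows are shattered, and Theorem~\ref{thm:upper} with two groups gives $\Pdim=O(rd^a)$.

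\textbf{Step 2: Upper bound for $q\ge1$.} Merge the first $a$ sites into one free $d^a\times r$ matrix, and likewise the last $a$ sites. This leaves $q+2$ groups of at most $dr^2$ parameters each. Theorem~\ref{thm:upper} gives $\Pdim=O(qdr^2\log(q+1))$.

It remains to bound $\VCd$ from below. Taking $A_1$ arbitrary and all other matrices equal to $I$ in \eqref{eq:address} gives $\VCd\ge dr^2$. We may therefore assume that $q$ exceeds a large absolute constant.

\textbf{Step 3: Random orthogonal trains.} Let $U=(U_t(i))_{t\le q,\,i\le d}$ consist of independent Haar matrices in $O(r)$. On $\Omega=[r]\times[d]^q\times[r]$ define
\[
F_U(\alpha,i_1,\dots,i_q,\beta)=\sqrt r\,\bigl(U_1(i_1)\cdots U_q(i_q)\bigr)_{\alpha\beta}.
\]
By \eqref{eq:address}, these are entries of a tensor in $\TT_r$. Write $\E_\Omega$ for the uniform average over $\Omega$. Each value of $F_U$ has the law of $\xi=\sqrt r\,u_1$, where $u$ is uniform on the unit sphere of $\R^r$. We have $\E\xi^4=3r/(r+2)\le3$ and $\Prob(|\xi|\le\epsilon)\le\epsilon$. The latter holds for $r\ge3$ because the density of $\xi$ is at most $1/\sqrt{2\pi}$, and for $r=2$ because $\frac2\pi\arcsin y\le y$ on $[0,1]$.

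Call $U$ \emph{good} if $F_U$ has no zero, $\E_\Omega F_U^4\le12$, and $|F_U|\le2^{-5}$ on at most one eighth of $\Omega$. By Markov's inequality, $U$ is good with probability at least $\frac12$. Suppose that $U$ and $V$ are good, and that the signs of $F_U$ and $F_V$ differ on at most a fraction $\eta=2^{-28}$ of $\Omega$. Applying Cauchy--Schwarz on the set where they differ gives
\begin{equation}\label{eq:overlap}
\E_\Omega F_UF_V\ge2^{-10}\bigl(\tfrac34-\eta\bigr)-\sqrt{12\eta}\ge b .
\end{equation}

\textbf{Step 4: A variance identity.} Fix $V$, and let $\mathcal E$ be the event, over $U$, that $\E_\Omega F_UF_V\ge b$. Define
\[
Q_0=I,\qquad Y_t(i)=V_t(i)^\top Q_{t-1}U_t(i),\qquad Q_t=\frac1d\sum_{i=1}^dY_t(i).
\]
Then $\|Q_t\|_{\mathrm{op}}\le1$ and $\E_\Omega F_UF_V=\tr(Q_q)/r$. Since $\|Y_t(i)\|_F=\|Q_{t-1}\|_F$,
\[
\Delta_t:=\|Q_{t-1}\|_F^2-\|Q_t\|_F^2=\frac1d\sum_{i=1}^d\|Y_t(i)-Q_t\|_F^2\ge\frac1{2d}\sum_{j\le d/2}\|Y_t(2j-1)-Y_t(2j)\|_F^2 .
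\]
The norms $\|Q_t\|_F$ are thus nonincreasing, and $\sum_t\Delta_t\le r$. On $\mathcal E$ we have $\|Q_t\|_F^2\ge\tr(Q_q)^2/r\ge b^2r$ for every $t$.

\textbf{Step 5: Large overlap is rare.} Let $\chi_t$ be the indicator of $\|Q_{t-1}\|_F^2\ge b^2r$, and condition on the sites before $t$. The pairs in the last sum are then independent, and there are $\lfloor d/2\rfloor\ge d/3$ of them. For each pair,
\[
\|Y_t(2j-1)-Y_t(2j)\|_F=\|Q_{t-1}U_t(2j-1)-V_t(2j-1)Y_t(2j)\|_F .
\]
When $\chi_t=1$, Lemma~\ref{lem:haar} applies after also conditioning on $U_t(2j)$. Hence
\[
\E\bigl[\chi_te^{-2dqr\Delta_t}\,\big|\,U_1,\dots,U_{t-1}\bigr]\le\zeta:=\Bigl(\frac8{b^2q}\Bigr)^{b^2dr^2/24}.
\]
The product $\prod_t\chi_te^{-2dqr\Delta_t}$ has expectation at most $\zeta^q$, and on $\mathcal E$ it is at least $e^{-2qdr^2}$. With $c=b^2/48$ and $q$ above an absolute constant, we obtain
\[
\Prob(\mathcal E)\le e^{2qdr^2}\zeta^q\le q^{-cqdr^2}.
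\]

\textbf{Step 6: Packing.} Take a maximal family of good tuples whose sign vectors pairwise differ on more than a fraction $\eta$ of $\Omega$. By maximality, every good $U$ satisfies \eqref{eq:overlap} with some member $V$. By Step 5, the family has at least $\frac12q^{cqdr^2}$ members. Haussler's bound now gives $\VCd=\Omega(qdr^2\log q)$.
\end{proof}

\subsection{Complete Proof of Theorem~\ref{thm:noise}}\label{app:noise}

\begin{proof}
Constants in this proof may depend on $d$, $r$ and $\varepsilon$, but not on $p$.

\textbf{Step 1: A random train.} Fix $\ell>2a$ with $2a/\ell\le\varepsilon/2$. Put $n=(\ell-2a)(d-1)r^2$ and $k=\lfloor p/\ell\rfloor$, so that
\[
nk\log k\ge(1-\varepsilon/2-o(1))D\log p .
\]
Let $B(\theta)$ be given by Lemma~\ref{lem:dof} for $\TT_r$ on $\ell$ sites. We use the tensor $B(\theta^1)\otimes\dots\otimes B(\theta^k)$, padded with $e_1$, where the $\theta^j$ are independent and uniform on a small cube about zero. For the lower bounds, it suffices to verify the hypothesis of Lemma~\ref{lem:second} with $\nu=n$ for pixels and with $\nu=n/2$ for Gaussian inputs.

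\textbf{Step 2: Lower bound for pixels.} Write points near $x^s$ as $x^s+\xi+\tau w^s$ with $\xi\perp w^s$. By \eqref{eq:roots} and the implicit function theorem, $f_{B(\theta)}$ has the sign of $\tau-\psi_s(\xi,\theta)$ there, for a smooth function $\psi_s$ with $\psi_s(0,\theta)=\theta_s$. By continuity, $\|\nabla_\theta\psi_s-e_s\|_1\le\frac12$ for $\xi$ in a small ball and $\theta$ in a small cube.

Given $\theta$ and $\theta'$, choose $s$ with $|\theta_s-\theta'_s|=\|\theta-\theta'\|_\infty$. Then
\[
|\psi_s(\xi,\theta)-\psi_s(\xi,\theta')|\ge\tfrac12\|\theta-\theta'\|_\infty
\]
throughout the ball. The two block classifiers disagree between these graphs, and hence with probability at least $c\|\theta-\theta'\|_\infty$. Since $f_{B(0)}\ne0$ almost everywhere, they disagree with probability at most $\frac12$ once the cube is small enough.

Their correlation $\rho_j$ therefore lies in $[0,1-2c\|\theta-\theta'\|_\infty]$. This gives $\E\rho_j<1$ and $\E\rho_j^s\le\E e^{-2cs\|\theta-\theta'\|_\infty}\le Cs^{-n}$. The blocks read independent pixels, so $\rho=\prod_j\rho_j$.

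\textbf{Step 3: Lower bound for Gaussian inputs.} Let $\widehat B=B/\|B\|$. For $W$ near $\widehat B(0)$, the root near zero of $\tau\mapsto f_W(x^s+\tau w^s)$ is a smooth function of $W$. At $W=\widehat B(\theta)$ this root is $\theta_s$. Hence $\|\theta-\theta'\|\le C\|\widehat B(\theta)-\widehat B(\theta')\|$ on a small cube, and there
\[
\rho_j:=\ip{\widehat B(\theta)}{\widehat B(\theta')}\in[0,1-c\|\theta-\theta'\|^2].
\]
This gives $\E\rho_j<1$ and $\E\rho_j^s\le Cs^{-n/2}$. The two normalized trains have inner product $\prod_j\rho_j$. On a Gaussian input their signs have correlation $\frac2\pi\arcsin\prod_j\rho_j$, which lies in $[0,\prod_j\rho_j]$.

\textbf{Step 4: Upper bound for pixels.} By monotonicity, for both upper bounds we may take $m=\lceil(1+\varepsilon)m^*\rceil$. By Theorem~\ref{thm:upper} and Step 1 of Appendix~\ref{app:sharp}, at most $2^{(1+o(1))D\log p}$ labelings of any $m$ inputs are memorized. For $m^*=D\log p$, this is $o(2^m)$.

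\textbf{Step 5: A net for tensor trains.} Let $\mathcal S_r$ be the set of tensors in $\TT_r$ of norm at most one. We claim that, for $0<\delta\le1$,
\begin{equation}\label{eq:net}
\log\mathcal N(\mathcal S_r,\delta)\le\tfrac12D\log p+Cp\log(2/\delta).
\end{equation}
Put $r_t=\min(r,d^t)$ and $E_0=\R$. Given $W\in\mathcal S_r$, we choose subspaces $E_t\subseteq E_{t-1}\otimes\R^d$ of dimension $r_t$ in turn. Let $\Pi_t$ be the orthogonal projection onto $E_t\otimes(\R^d)^{\otimes(p-t)}$.

The unfolding of $\Pi_{t-1}W$ after site $t$ is that of $W$ multiplied on the left by the projection onto $E_{t-1}\otimes\R^d$. It has rank at most $\min(r,dr_{t-1})=r_t$. Its columns therefore lie in an $r_t$-dimensional subspace $F\subseteq E_{t-1}\otimes\R^d$. These subspaces form a compact manifold of dimension $r_t(dr_{t-1}-r_t)\le(d-1)r^2$. In the operator distance between projections, this manifold has a $(\delta/\sqrt p)$-net of size at most $(C\sqrt p/\delta)^{(d-1)r^2}$. Fix such a net for each $E_{t-1}$, and let $E_t$ be a member nearest to $F$. Then $\|\Pi_{t-1}W-\Pi_tW\|\le\delta/\sqrt p$.

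The projections $\Pi_t$ are nested, so these $p$ differences are orthogonal. Hence $\|W-\Pi_pW\|\le\delta$. There are at most $(C\sqrt p/\delta)^D$ possible spaces $E_p$, and the unit ball of each has a $\delta$-net of size at most $(3/\delta)^r$. Rescaling $\delta$ proves \eqref{eq:net}. After enlarging $C$, the same bound holds for a net of any subset of $\mathcal S_r$ with centers in that subset.

\textbf{Step 6: Upper bound for Gaussian inputs.} Let $G$ be the standard Gaussian matrix with rows $y_iX_i$. By \eqref{eq:net} for rank $2r$, the integral in \eqref{eq:chevet} for $T=\mathcal S_{2r}$ is $O(\sqrt{p\log p})=O(\sqrt m)$. So with probability tending to one, $\|GZ\|\le C_1\sqrt m\,\|Z\|$ for all $Z\in\TT_{2r}$.

On this event, suppose that a unit tensor $W\in\TT_r$ memorizes the samples, so that $GW$ has positive coordinates. Let $W'$ be the nearest point of a fixed $\delta$-net of the unit tensors in $\TT_r$. Since $W-W'\in\TT_{2r}$, the negative part of $GW'$ satisfies $\|(GW')_-\|^2\le C_1^2\delta^2m$.

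For a standard normal variable $\xi$, we have $\E e^{-\xi_-^2/\delta}=\frac12+\frac12(1+2/\delta)^{-1/2}\le\frac12(1+\sqrt\delta)$. By Markov's inequality, each fixed $W'$ satisfies the bound on $(GW')_-$ with probability at most
\[
\Bigl(e^{C_1^2\delta}\,\frac{1+\sqrt\delta}2\Bigr)^m\le2^{-(1-\varepsilon/2)m},
\]
provided that $\delta$ is a small enough constant. By \eqref{eq:net}, the net has at most $2^{m^*+O(p)}$ points. Since $(1-\varepsilon/2)(1+\varepsilon)>1$, a union bound completes the proof.
\end{proof}

\subsection{Complete Proof of Proposition~\ref{prop:formats}}\label{app:formats}

\begin{proof}
By \eqref{eq:chain}, we bound $\VCp$ from below and $\Pdim$ from above.

\textbf{CP.} Lemmas~\ref{lem:product} and~\ref{lem:dof} with $\B=\R^d$ show that rank-one tensors on $p-a$ sites shatter $(d-1)\kappa(p-a)$ pixel inputs. Fix $d$ distinct pixel values to stand for the letters in $[d]$. On the first $a$ sites of summand $\alpha$, use Lagrange polynomials whose product is one at the word $c(\alpha)$ and zero at all other words. The input can then select any single summand, so $\VCp\ge r(d-1)\kappa(p-a)$. For the upper bound, on a dense set of parameters we can scale the factors at the first $p-1$ sites to have first coordinate one. This leaves $rp(d-1)+r$ parameters in $p$ groups. Theorem~\ref{thm:upper} and Lemma~\ref{lem:parity} give both claims for CP.

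\textbf{Tucker.} The model contains all tensors supported on $[r]^p$, so $\VCp\ge r^p$. It also contains the CP model of rank $r$, for which $a\le1\le p/2$. This gives the lower bound. There is one group of size $r^p$ and there are $p$ groups of size $dr$, so $NH\le N+pdr\log p$. Theorem~\ref{thm:upper} gives the upper bound.

\textbf{Tensor ring.} Here $q=p-2a\ge p/3\ge1$. Theorem~\ref{thm:all} gives the lower bound, and Theorem~\ref{thm:upper} gives the upper bound.

\textbf{PEPS.} The grid contains $k=\lfloor L/3\rfloor^2\ge p/25$ disjoint $3\times3$ tiles. Using a single index value on every edge that is not inside a tile gives all products of tile tensors, with $e_1$ at the remaining sites. The tile model contains all rank-one tensors. Since $r\le d$, each of the four neighbors of the center can copy the index of its edge to the center onto its own site. Every entry of the central core is then an entry of the tile tensor, so the tile has dimension at least $dr^4$. Lemmas~\ref{lem:parity}, \ref{lem:product} and~\ref{lem:dof} give $\VCp\ge(dr^4-1)\kappa(k)=\Omega(pdr^4\log p)$. Theorem~\ref{thm:upper}, with $N\le pdr^4$ and $p$ groups, gives the upper bound.
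\end{proof}

\end{document}
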